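# Spiking Linear Dynamical Systems That Forget Exactly, with Memory Polylogarithmic in the Time Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable linear dynamical system (LDS) forgets its initial state, but its spiking and fixed-point versions generally do not. Here, we ask how much memory it takes to forget *exactly*, so that every internal bit is a function of a bounded window of recent inputs. The standard solution stores the window, at a cost proportional to the time constant $\tau$. We consider $m$-dimensional systems that contract the Euclidean norm by $1-1/\tau$, with finitely many inputs of size at most $L\ge m$, tracked to within unit error. For every such LDS we achieve exact forgetting with $O(m\log(\tau L)+\log^2\tau)$ bits. This is worst-case optimal up to a constant factor whenever the first term dominates. Nonlinear systems of the same kind need $O(m^2\log^3(\tau L))$ bits. We also prove that forgetting is not free: for a scalar filter with fixed $\tau\ge3$, it raises the number of states from $O(L)$ to $\Omega(L\log L)$. The linear construction runs on non-leaky integrate-and-fire neurons, given binary-coded inputs, synaptic delays and a frame marker.

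## 1 Introduction

Clark, Livezey, Chang and Bouchard [1] mapped LDSs onto spiking hardware for use in brain-machine interfaces. They showed that stable dynamics make the effect of each spiking error decay exponentially. The network itself, however, retains its past indefinitely. Its multiplication neurons keep their rounding remainders forever, and it can go on spiking after its input has stopped. Two devices that receive the same data need never agree, and a corrupted membrane potential need never be repaired.

The same difficulty is classical in digital filtering, where rounding produces limit cycles. Fam and Barnes [2] showed that every stable filter has a realization with no autonomous limit cycles. Other designs handle constant inputs [3] or inputs of period two [4]. The strongest requirement of this type is that the initial state be erased completely, within a fixed time, under every input. Automata with this property are called definite [5], and the property is an exact form of the echo state property [6]. Contractive systems can be approximated by definite machines [7]. To our knowledge, the general methods for doing so all use a delay line as long as the system's memory, which spans more than $\tau$ frames.

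We show that the delay line is unnecessary. Exact forgetting can be had with the memory of an ordinary fixed-point recursion, up to a constant factor and an additive $O(\log^2\tau)$ bits. The dependence on $\tau$ thus improves exponentially. The construction derives a clock from the input when the input varies enough, and solves for a fixed point when it does not. We complement it with lower bounds and map it onto the neuron model of [1].

## 2 Methods

Time is divided into frames. We consider systems $x_t=F(x_{t-1},u_t)$ with $x_t\in\mathbb R^m$ and inputs from a finite set $\mathcal U$. We assume that
$$
\|F(x,u)-F(x',u)\|\le\lambda\|x-x'\|,\qquad \|F(0,u)\|\le L,\qquad \lambda=1-1/\tau, \tag{1}
$$
where the norm is Euclidean and $\tau\ge2$ and $L\ge\max(2,m)$ are integers. We write $\Lambda=\log_2(\tau L)$. The ball $\mathcal X=\{\|x\|\le\tau L\}$ is invariant, and each two-sided input sequence determines one trajectory in it.

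An LDS has $F(x,u)=Ax+Bu$. Every asymptotically stable LDS with finitely many inputs satisfies Eq. 1 in a suitable basis, and errors are measured in that basis. We aim for error at most 1. By rescaling, error $\delta$ corresponds to replacing $L$ by $L/\delta$.

A *machine* has a finite state set $Q$, an update $q_t=f(q_{t-1},u_t)$ and a readout $\hat x(q_t)$. Its *memory* is $\log_2|Q|$ bits. It has no access to the frame number.

- A machine **forgets in $T$ frames** if, for every input sequence, $q_T$ does not depend on $q_0$. Each two-sided input then determines exactly one two-sided run.
- Such a machine is **accurate** if $\|\hat x(q_t)-x_t\|\le1$ on all of these runs.

A machine that forgets has no limit cycles or subharmonics, since an input of period $d$ yields a state of period $d$ after $T$ frames. It also erases any transient fault within $T$ frames. We make no statistical assumption about the inputs, and all implied constants are absolute.

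Two designs serve as baselines. The *rounded recursion* rounds $F$ to within $1/(2\tau)$ in each frame. It keeps its error below 1 with $O(m\Lambda)$ bits, but it need not forget. The *delay line* stores the last $\Theta(\tau\Lambda)$ inputs, and it does forget.

## 3 Results

### 3.1 Rounding remainders & the price of forgetting

Consider a multiplication neuron of [1] on an input line, with weight $\alpha$ and threshold $\beta\ge2$. Modulo $\beta$, its potential equals its initial value plus $\alpha$ times the number of spikes received. Two copies whose potentials differ by 1 therefore never agree. No better choice of rounding rule fixes this in general.

**Theorem 1.** *Let $\tau\ge3$, and consider the LDS $x_t=\lambda x_{t-1}+u_t$, where each coordinate of $u_t$ is an integer of absolute value at most $L/\sqrt m$. Suppose an accurate machine forgets in $T$ frames.*

*(a) Its memory is at least $m\Lambda/2$ bits, and $T=\Omega(\tau\Lambda)$.*

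*(b) If $m=1$, then*
$$|Q|\ \ge\ \frac{\tau-2}{4}\,(2L+1)\log_2(2L+1).$$

Part (a) is a counting bound. Part (b) is a cost of forgetting itself, because the rounded recursion has only $O(\tau^2L)$ states. For fixed $\tau$ and large $L$, *no fixed number of guard bits or error-feedback bits suffices to make this filter forget*. See Appendix A.

### 3.2 Linear dynamical systems that forget

**Theorem 2.** *Every LDS satisfying Eq. 1 has an accurate machine with*
$$O(m\Lambda+\log^2\tau)$$
*bits of memory that forgets in $O(m^2\tau\Lambda^3)$ frames.*

By Theorem 1, the memory is worst-case optimal up to a constant factor whenever $m\Lambda\ge\log^2\tau$. This holds, for example, when $m\ge\log\tau$. The forgetting time is worst-case optimal up to a factor $O(m^2\Lambda^2)$.

With a slow clock the problem would be easy: restart a second recursion at each tick, and copy its result once it has converged. A free-running clock never forgets its phase, however, so the ticks must come from the input. A constant input supplies none, and detecting whether an input is periodic would seem to require storing a period of it.

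We avoid this by testing only one short digit of each block of input. A stage cuts the input into blocks at the ticks it receives, and it compares the digits of successive blocks. If the digit keeps changing, the stage uses the changes to discard at least half of its ticks. If the digit stays constant, the stage reports it, and the next stage tests the next digit. *Every stage therefore either slows the clock or learns a digit.* A cascade of stages ends with a slow clock or with enough digits to determine the state.

The cascade is analyzed in Appendix B, and the digits are defined in Appendix C.i.

### 3.3 Generalizing to nonlinear systems

The cascade does not use linearity. Its stages can instead evaluate the block dynamics at points chosen by a cutting-plane method (Appendix C.ii).

**Theorem 3.** *Every system satisfying Eq. 1 has an accurate machine with $O(m^2\Lambda^3)$ bits of memory that forgets in $O(m^2\tau\Lambda^5)$ frames.*

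This covers time-varying linear filters and recurrent networks, provided that they contract in a common Euclidean norm. The theorem bounds memory, and we make no claim about the cost of computing the update.

### 3.4 Mapping onto spiking neurons

At each time-step, a neuron of [1] adds its weighted input spikes to an integer potential. If the potential has reached the threshold, the neuron fires and subtracts the threshold. It has no leak and no reset to zero, so errors in its potential must be removed by the circuit.

We allow synaptic delays, including several synapses between the same two neurons. At the first step of each frame, a marker line spikes and the input lines present $u_t$ in binary. The marker is the same in every frame, so it provides no slow clock.

**Theorem 4.** *Suppose an LDS satisfies Eq. 1, with $\mathcal U\subseteq\{-L,\dots,L\}^n$ and all entries of $B$ at most $L$ in absolute value. Then a machine as in Theorem 2, forgetting in $T$ frames, can be run by $G=\mathrm{poly}(m,n,\Lambda)$ such neurons. The thresholds are 1, the weights lie in $\{-3,\dots,3\}$, and a frame has $3G+2$ steps.*

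*Start the network with any spikes in transit and any potentials of absolute value at most $V$. After $T+O(V+G)$ frames, all spikes and potentials are independent of this initial state, and the spike times encode $x_t$ in binary to within 1.*

Each neuron ends up firing exactly once per frame, early for a 1 and late for a 0. See Appendix D.

## 4 Discussion

Our construction combines several known ideas. The thinning rule is the deterministic coin tossing of Cole and Vishkin [8], which is also used to parse strings consistently [9]. The alternative between sparse markers and periodicity appears in Krieger's marker lemma [10]. These tools treat the input exactly, whereas we impose periodicity only on a short summary of it. Accumulators that are allowed to wrap around go back at least to Hogenauer [11], and cutting planes were applied to contractive fixed points in [12]. The merging step in Appendix A.ii is from [5].

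Small-memory algorithms for decaying sums [13] address accuracy without requiring the memory state to be erased. Recent register bounds for monitoring discounted sums [14] concern a different task. Binary arithmetic on neuromorphic chips was developed in [15].

We do not know whether the $\log^2\tau$ term of Theorem 2 is necessary, or whether nonlinear systems need more memory than linear ones. Theorem 4 uses a binary code in place of spike counts, and it does not impose TrueNorth's limits on delays and connectivity. Its purpose is to show that the neuron model is no obstacle to exact forgetting.

# Appendix

## A Lower bounds

We use the following fact twice. For scalar inputs $u_-<u_+$, the interval $I=[\tau u_-,\tau u_+]$ equals $(\lambda I+u_-)\cup(\lambda I+u_+)$, because $\lambda\ge1/2$. Hence every point of $I$ is the state reached by some input history over $\{u_-,u_+\}$.

### A.i Counting

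Let $L_0=\lfloor L/\sqrt m\rfloor$. Then $L_0\ge\lfloor\sqrt L\rfloor\ge\sqrt{L/3}$, so $\tau L_0\ge\sqrt{\tau L}$. The system reaches every point of $[-\tau L_0,\tau L_0]^m$, and one machine state serves at most a cube of side 2. Thus $|Q|\ge(\tau L_0)^m$.

Two histories that agree in their last $T$ frames can give states $2\tau L_0\lambda^T$ apart in one coordinate. They give the same readout, so $\tau L_0\lambda^T\le1$. Hence $T\ge(\tau-1)\ln(\tau L_0)$, which proves Theorem 1(a).

### A.ii The cost of forgetting

A forgetting machine with at least two states has two distinct states whose successors coincide under every input. To find them, take two distinct states and follow a longest word that keeps them distinct. Identifying the resulting pair gives a quotient automaton that also forgets.

Repeating this step organizes $Q$ into a binary tree of classes. Each internal class is a union $C=C'\cup C''$. Every input sends all of $C$ into a single class of the partition that existed just before $C'$ and $C''$ were merged.

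Let $q(u)$ be the state under the constant input $u$, and let $U(C)=\{u:q(u)\in C\}$. Since $u$ fixes $q(u)$,
$$
u\in U(C')\ \Longrightarrow\ f(C,u)\subseteq C', \tag{A.1}
$$
and likewise for $C''$.

Let $X(C)$ be the compact set of values $x_t$ over all two-sided runs with $q_t\in C$, and let $\mu$ denote length. We have $X(C)=X(C')\cup X(C'')$, and accuracy gives $\mu(X(\{q\}))\le2$. Inclusion-exclusion along the tree yields
$$
2|Q|\ \ge\ \sum_{C\text{ internal}}\mu\big(X(C')\cap X(C'')\big). \tag{A.2}
$$

Call $C$ *branching* if there are inputs $u'\in U(C')$ and $u''\in U(C'')$. For such a class, let $u_-$ and $u_+$ be the least and greatest elements of $U(C)$. Put $\Delta=u_+-u_-\ge|U(C)|/2$ and $I=[\tau u_-,\tau u_+]$.

By Eq. A.1, the inputs $u_\pm$ preserve $C$. Since the machine forgets, every history over $\{u_-,u_+\}$ therefore leaves it in $C$. Appending $u'$ or $u''$ gives
$$X(C')\supseteq\lambda I+u',\qquad X(C'')\supseteq\lambda I+u''.$$
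These intervals have length $(\tau-1)\Delta$ and are offset by at most $\Delta$. So $C$ contributes at least $(\tau-2)|U(C)|/2$ to Eq. A.2.

The states $q(u)$ are distinct, because the values $\tau u$ are more than 2 apart. The branching classes thus form a binary tree with $2L+1$ leaves. The sum of $|U(C)|$ over them is the sum of the leaf depths, which is at least $(2L+1)\log_2(2L+1)$. This proves Theorem 1(b). ∎

## B Taking a clock from the input

Put $\epsilon=1/(4\tau)$ and $H=\lceil\tau\ln(8\tau L)\rceil$, so that $2\tau L\lambda^H\le1/4$. For an input word $\mathbf v$, let $F_{\mathbf v}$ be the corresponding composition of the maps $F(\cdot,u)$. It has a unique fixed point, which lies in $\mathcal X$.

### B.i Probes & towers

Fix positive integers $J$, $w$ and $R=2^r$ such that
$$
R\ge5KH,\qquad\text{where } K=J+r+1. \tag{B.1}
$$

A *record* is a pair $(d,y)$ consisting of a length $0\le d\le R+1$ and a $w$-bit word $y$. We encode it with $\nu=w+r+1$ bits. A *context* is a list of records.

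A *probe* is a rule for updating a $w$-bit register. It may use the current input, a position $l$, a length $d$ and a context $\mathbf c$. Applying it to a word $\mathbf v=v_1\cdots v_d$, from register value 0 and with $l=1,\dots,d$, gives a result $\Pi_{\mathbf c}(\mathbf v)$. On arguments that our descriptions do not cover, the rule returns 0.

A *tower* is a sequence of nonempty sets of words $\mathcal W_1,\dots,\mathcal W_J$ with three properties:

1. All words in $\mathcal W_j$ have the same length $d_j$, with $1\le d_j\le R$.
2. Each word in $\mathcal W_{j+1}$ is a concatenation of words in $\mathcal W_j$.
3. With context $(d_1,y_1),\dots,(d_{j-1},y_{j-1})$, the probe takes a single value $y_j$ on $\mathcal W_j$.

The probe is *decodable* if, from the $J$ records of any tower, one can compute a point $c\in\mathcal X$ such that, for some $j$,
$$
\|F_{\mathbf v}(c)-c\|\le\epsilon\quad\text{for all }\mathbf v\in\mathcal W_j. \tag{B.2}
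$$

**Proposition B.** *Under Eq. B.1, a decodable probe yields an accurate machine with $O(K\nu+m\Lambda)$ bits that forgets in $O((K+\nu)R)$ frames.*

The rest of this section is the proof.

### B.ii The cascade

For records $\sigma$ and $\sigma^*$, define the *color* $\mathrm{col}(\sigma,\sigma^*)$ to be 0 if they are equal. Otherwise it is $2i-\sigma^*_i$, where $i\in\{1,\dots,\nu\}$ is the first bit at which they differ. Colors lie in $\{0,\dots,2\nu\}$. Along any sequence of records, two consecutive colors can be equal only if both are 0.

The cascade has $K$ stages, updated in order within each frame. Each stage receives $u_t$, a context, and possibly a *tick*. The first stage receives the empty context and a tick in every frame.

A stage stores counters $a,s\in\{0,\dots,R\}$, a probe register $y$, a record $\sigma$, and colors $\gamma,\gamma'$. It performs four steps.

1. If $a=R$, clear $y,\sigma,\gamma,\gamma'$ to zero. Otherwise update $y$ by the probe, using $u_t$, position $a+1$, the length stored in $\sigma$, and the current context.
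2. If there is no tick, set $a\leftarrow\min(a+1,R)$. If there is a tick, form $\sigma^*=(a+1,y)$ and $\gamma^*=\mathrm{col}(\sigma,\sigma^*)$. Call the tick a *change* if $\gamma^*\ne0$, and a *peak* if $\gamma'<\gamma$ and $\gamma>\gamma^*$. Then set $(a,y,\sigma,\gamma,\gamma')\leftarrow(0,0,\sigma^*,\gamma^*,\gamma)$.
3. Set $s\leftarrow0$ at a change, and $s\leftarrow\min(s+1,R)$ otherwise. The stage is *steady* if $s=R$.
4. A steady stage passes on every tick and appends $\sigma$ to the context. An unsteady stage passes on only peaks and leaves the context unchanged.

**Lemma B.1.** *The cascade forgets in $7KR$ frames.*

*Proof.* Give two copies of a stage the same inputs. After $R$ frames their counters $a$ agree.

In the next $4R+1$ frames, either step 1 clears both copies, or there are at least four ticks. In the latter case, $y$ and the stored length agree after the first tick. Then $\sigma$ agrees after the second, $\gamma$ after the third, and $\gamma'$ after the fourth.

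After $R$ further frames, $s$ agrees too, and so do all later outputs. Apply this to each stage in turn. ∎

We now work with two-sided runs of the cascade. An *alarm* is a frame in which one of the $2K$ counters enters or leaves the value $R$. A counter that leaves $R$ drops to 0 and then rises by at most 1 per frame. Hence
$$
\text{any $R$ consecutive frames contain at most $4K$ alarms.} \tag{B.3}
$$

### B.iii Intervals without alarms

**Lemma B.2.** *Let $\mathcal I$ be an interval of $N=(4\nu+12)R$ frames with no alarm. Then every stage receives a tick in each $R$ consecutive frames of $\mathcal I$. The set of steady stages is constant on $\mathcal I$ and has at least $J$ members.*

*Let $\mathcal W_j$ consist of the words $u_{t+1}\cdots u_{t'}$, where $t<t'$ are consecutive ticks in $\mathcal I$ received by the $j$-th steady stage. Then $\mathcal W_1,\dots,\mathcal W_J$ is a tower, and these stages hold its records throughout $\mathcal I$.*

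*Proof.* On $\mathcal I$ and the frame before it, each counter is either always $R$ or always below $R$. In the second case it is reset in each $R$ consecutive frames of $\mathcal I$.

We show by induction that every stage has $a<R$. This holds for the first stage. A stage with $a<R$ never clears its registers in $\mathcal I$. It suffices to show that it passes on one tick in $\mathcal I$, since the next stage then has $a=0$ in that frame.

This is immediate if the stage is steady. Otherwise there is a change in the middle $2R$ frames of $\mathcal I$, with at least $2\nu+5$ ticks of $\mathcal I$ on each side. Starting there, move to a neighboring tick of larger color for as long as possible. After fewer than $2\nu$ moves we reach a nonzero color with no larger neighbor. Both neighbors are then strictly smaller, so the following tick is a peak. This completes the induction.

Two consecutive ticks cannot both be peaks. An unsteady stage therefore at least doubles the minimum distance between ticks in $\mathcal I$. The last stage receives ticks at most $R=2^r$ apart, so at most $r$ of the first $K-1=J+r$ stages are unsteady.

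A steady stage sees no change, so it holds one record $(d,y)$ throughout $\mathcal I$. All contexts are therefore constant. Each word between two consecutive ticks of this stage has length $d\le R$. It was processed with the correct length and context, and it gave the result $y$. Finally, each stage receives a subset of the ticks of the previous one. These are the three properties of a tower. ∎

### B.iv The machine

Let $\mathcal G=\mathcal X\cap(8m\tau)^{-1}\mathbb Z^m$. A point of this grid takes $O(m\Lambda)$ bits. Fix a rule $\tilde F(z,u)\in\mathcal G$ that is within $1/(2\tau)$ of $F(z,u)$ for $z\in\mathcal G$.

We add a counter $\theta$ and registers $z',z\in\mathcal G$ to the cascade. The counter is 0 at an alarm and otherwise increases by 1, up to a cap of $N$. We set $z'\leftarrow\tilde F(z',u_t)$ if $1\le\theta\le H$, and $z'\leftarrow0$ otherwise. The readout is $z$, updated as follows.

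- **(a)** If $\theta=H$, set $z\leftarrow z'$.
- **(b)** If $\theta=N$, at least $J$ stages are steady, and the $J$-th of them receives a tick, decode the records of the first $J$. Set $z$ to a grid point within $1/2$ of the decoded point.
- **(c)** Otherwise set $z\leftarrow\tilde F(z,u_t)$.

The memory is $O(K\nu+m\Lambda)$ bits.

**Case (a) or (b) occurs regularly.** Fix a frame $t_0$ of a two-sided run. If $(t_0,t_0+N+R]$ has no alarm, Lemma B.2 shows that (b) occurs in this interval.

Otherwise let $t_1$ be an alarm in it. Suppose every alarm in $[t_1,t_1+4KH)$ were followed by another within $H$ frames. Then $4KH+1\le R$ consecutive frames would contain $4K+1$ alarms, contradicting Eq. B.3. So one of these alarms is followed by $H$ frames with none, and (a) occurs by frame $t_1+R$. In either case, (a) or (b) occurs within $N+2R$ frames after $t_0$.

**The machine forgets.** Compare a run from an arbitrary state with a two-sided run whose inputs agree from that frame onward. The cascades agree after $7KR$ frames. The counters $\theta$ agree after $N$ more, and the registers $z'$ after $H+1$ more. Cases (a) and (b) ignore the old value of $z$, so the full states agree within a further $N+2R$ frames. The total is $O((K+\nu)R)$.

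**The machine is accurate.** In case (a), $z'$ has followed the rounded recursion from 0 for $H$ frames. Its error is at most $\tau L\lambda^H+1/2\le1$.

In case (b), apply Lemma B.2 to the last $N$ frames, and take $c$ and $j$ from Eq. B.2. The current frame is a tick of the $j$-th steady stage. So the input ends with a concatenation of words from $\mathcal W_j$ of total length at least $N-R\ge H$. Hence
$$\|x_t-c\|\le2\tau L\lambda^H+\frac{\epsilon}{1-\lambda}\le\frac12,$$
and the error of $z$ is at most 1.

Case (c) preserves an error of at most 1, because $\lambda+1/(2\tau)<1$. This proves Proposition B. ∎

## C Decodable probes

### C.i Linear systems

By Schur's theorem, we may use orthonormal coordinates on $\mathbb C^m$ in which $A$ is lower triangular. Let $P_i$ be the projection onto the first $i$ coordinates. Then $P_iA=P_iAP_i$, so
$$
\|P_iA^hx\|\le\|P_ix\|\qquad(h\ge0). \tag{C.1}
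$$
For a word of length $d$ we have $F_{\mathbf v}(x)=A^dx+S(\mathbf v)$, where $S(\mathbf v)=\sum_{l=1}^dA^{d-l}Bv_l$ and $\|S(\mathbf v)\|\le dL$.

**Parameters.** Put $\eta_k=LR^{-k}$. Let $D$ be the least positive integer with $mR\eta_D\le1/(100\tau^2)$, and let $J=mD$. Take $R$ to be the least power of two above 1 that satisfies Eq. B.1.

Since $D=O(1+\Lambda/r)$ and $H=O(\tau\Lambda)$, this gives $R=O(m\tau\Lambda^2)$. In particular $r=O(\log(m\tau\Lambda))=O(\Lambda)$. Also $R\ge10m$.

**The probe.** A context with $(i-1)D+k-1$ records selects *task* $(i,k)$, where $1\le i\le m$ and $1\le k\le D$. The register holds a Gaussian integer modulo $R^4$, so $w=8r$. At position $l$, the probe adds a Gaussian integer within distance 1 of $(A^{d-l}Bv_l)_i/\eta_k$, chosen by a fixed rule. Its result is the residue of a Gaussian integer $Y(\mathbf v)$ satisfying
$$
|\eta_kY(\mathbf v)-S(\mathbf v)_i|\le d\eta_k. \tag{C.2}
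$$

**The decoder.** The decoder reads the records of a tower in order and maintains a vector $\hat S$, initially 0. We show that, after task $(i,k)$, every word in the corresponding set satisfies
$$
\|P_{i-1}(S(\mathbf v)-\hat S)\|\le d(i-1)\eta_D,\qquad
\|P_i(S(\mathbf v)-\hat S)\|\le d\big((i-1)\eta_D+\eta_k\big). \tag{C.3}
$$

When the length passes from $d$ to $d'$, the decoder replaces $\hat S$ by $\sum_{0\le h<d'/d}A^{hd}\hat S$. Each new word is a concatenation of $d'/d$ old ones. By Eq. C.1, the bounds already established then hold for the new words, with $d'$ in place of $d$.

Now let $(i,k)$ be the new task and $d$ its length. If $k=1$, set $\hat S_i=0$. The first bound in Eq. C.3 is inherited from the previous task, or is trivial if $i=1$. Moreover,
$$|S(\mathbf v)_i-\hat S_i|\le dm\eta_{k-1}\le mR^2\eta_k.$$
For $k=1$ this follows from $\|S(\mathbf v)\|\le d\eta_0$, and for $k>1$ it follows from the previous task.

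By Eq. C.2, every $Y(\mathbf v)$ lies within $mR^2+R<R^4/4$ of $\hat S_i/\eta_k$. All these integers have the recorded residue. They therefore all equal the member $Y$ of that residue class nearest to $\hat S_i/\eta_k$. Setting $\hat S_i=\eta_kY$ establishes Eq. C.3.

After the last task, $\|S(\mathbf v)-\hat S\|\le1/(100\tau^2)$ on $\mathcal W_J$. Let $c$ be the point of $\mathcal X$ nearest to $(I-A^{d_J})^{-1}\hat S$. We have $\|(I-A^{d_J})^{-1}\|\le\tau$, and projection onto $\mathcal X$ is nonexpansive. So $c$ is within $1/(100\tau)$ of the fixed point of every $F_{\mathbf v}$ with $\mathbf v\in\mathcal W_J$. Each such map moves $c$ by at most $1/(50\tau)<\epsilon$, and the probe is decodable.

**Resources.** Here $\nu=O(r)$ and $K=O(m\Lambda)$, and
$$K\nu=O(mDr+r^2)=O(m\Lambda+\log^2\tau).$$
Proposition B now gives Theorem 2. ∎

### C.ii Nonlinear systems

We use Grünbaum's inequality [16]: a half-space whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume.

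**Parameters.** Put
$$\zeta=\frac{\epsilon^2}{200\tau L},\qquad J_0=\lceil3m\ln(16\tau L/\epsilon)\rceil,\qquad J=(r+1)J_0+1.$$
The least $R$ satisfying Eq. B.1 has $r=O(\Lambda)$ and $R=O(m\tau\Lambda^3)$.

**The probe.** Register values encode points of $\mathcal X$. Given a context $(d_1,y_1),\dots,(d_{j-1},y_{j-1})$ and a length $d_j$, define $c_j$ recursively as the centroid of
$$
\mathcal C_j=\{x\in\mathcal X:\ \langle y_i-c_i,\,x-c_i\rangle\ge0\ \text{ for all } i<j\text{ with }d_i=d_j\}.
$$
Set $c_j=0$ if this set has no volume. The probe runs the system from $c_j$, rounding within $\mathcal X$ to accuracy $\zeta/\tau$ in each frame. This takes $w=O(m\Lambda)$ bits, and in a tower it gives $\|y_j-F_{\mathbf v}(c_j)\|\le\zeta$ on $\mathcal W_j$.

**The decoder.** The decoder returns the first $c_j$ with $\|y_j-c_j\|\le\epsilon/2$. Such a point satisfies Eq. B.2. It remains to show that one exists.

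Suppose not. The lengths form a divisibility chain in $[1,2^r]$, so some length is shared by more than $J_0$ indices. The sets $\mathcal W_j$ at these indices are nested. Choose a word $\mathbf v$ in all of them, and let $x^*$ be its fixed point.

At any such index, put $\xi=F_{\mathbf v}(c_j)-c_j$ and $\tilde\xi=y_j-c_j$. Expanding $\|c_j+\xi-x^*\|^2\le\|c_j-x^*\|^2$ gives $\langle\xi,x^*-c_j\rangle\ge\|\xi\|^2/2$. Since $\|\tilde\xi\|>\epsilon/2$ and $\|\tilde\xi-\xi\|\le\zeta$, we have $\|\xi\|\ge0.99\|\tilde\xi\|$. Hence
$$
\langle\tilde\xi,x^*-c_j\rangle\ \ge\ 0.49\|\tilde\xi\|^2-2\tau L\zeta\ \ge\ 0.45\|\tilde\xi\|^2\ \ge\ \frac{\epsilon}{8}\|\tilde\xi\|.
$$
Every cut at this length therefore preserves the points of $\mathcal X$ within $\epsilon/8$ of $x^*$. These points include a ball of radius $\epsilon/16$. But after $J_0$ cuts, Grünbaum's inequality leaves a volume fraction below $e^{-J_0/3}\le(\epsilon/(16\tau L))^m$. This is a contradiction.

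With $K=O(m\Lambda^2)$ and $\nu=O(m\Lambda)$, Proposition B gives Theorem 3. ∎

## D Mapping onto spiking neurons

### D.i Circuit size

The update of the linear machine has a Boolean circuit of size $\mathrm{poly}(m,n,\Lambda)$. Counters, colors and comparisons act on $O(K\nu)$ bits. Powers and geometric sums of $A$ are computed by repeated squaring, and so is an approximation to $(I-A^d)^{-1}$.

The decoder applies $J$ linear maps of norm at most $R$, and each choice from a residue class has a margin of order $R^4$. A working precision of $O(Jr+\Lambda+\log n)$ bits therefore recovers every $Y$ of a tower exactly. It also meets the rounding tolerances in Appendices B.iv and C.i. The matrices and the Schur basis are hard-wired to this precision.

Records that do not come from a tower may be decoded to any grid point, since Lemma B.1 and the accuracy proof are unaffected. Bit strings that encode no machine state are treated as one fixed state.

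Write the circuit with NOR gates $1,\dots,G$, each with at most two inputs. A gate reads input bits, earlier gates, or the previous-frame values of gates that hold the state. By inserting double negations, we may assume that no gate reads itself.

### D.ii Gates that repair their own potentials

A frame has steps $0,\dots,\ell-1$, where $\ell=3G+2$. Gate $g$ becomes one neuron with threshold 1. Its *open* steps are $g$, $3g$ and $3g+1$.

**Wires.** A wire from $h$ to $g$ becomes two synapses: one of weight $-1$ and delay $\delta$, and one of weight $+1$ and delay $\delta+1$. We take $\delta=g-h$ within a frame, counting input lines as $h=0$, and $\delta=\ell+g-h$ across frames. A spike on the wire thus produces a *pulse*, which lowers the potential by 1 for exactly one step.

**Marker.** Let $C_g(\phi)$ be 0 at open steps $\phi$ and $-3$ at all other steps. Using delays $1,\dots,\ell$, the marker adds $C_g(\phi)-C_g(\phi-1)$ at step $\phi$, with indices taken modulo $\ell$. It also adds 1 at step 0.

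The spikes initially in transit arrive within three frames, during which each potential changes by $O(G)$. From then on, the potential tested at step $\phi$ has the form
$$
b+C_g(\phi)-P,
$$
where $P\in\{0,1,2\}$ counts the current pulses. The *baseline* $b$ rises by 1 at step 0 and falls by 1 whenever the neuron fires. It does not change otherwise. Let $b^-$ be its value at the end of a frame.

**Coarse repair.** Firing requires $b\ge1$. So a negative $b^-$ rises by 1 per frame until it reaches 0, and it is never negative again. At an open step, the neuron fires whenever $b\ge3$. So one frame takes $b^-$ to at most $\max(b^--2,2)$.

After $O(V+G)$ frames, every neuron therefore has $0\le b^-\le2$. From then on $b\le3$, and neurons fire only at open steps.

**Fine repair.** Spikes of neuron $h$ at its open steps produce pulses at steps $g$, $g+2h$ and $g+2h+1$ of neuron $g$. Input lines produce pulses only at step $g$. Since $h\ne g$, no pulse arrives at step $3g$ or $3g+1$.

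The neuron thus fires at each of these two steps whenever $b\ge1$, and one frame takes $b^-$ to at most $\max(b^--1,0)$. After $O(1)$ further frames, $b^-=0$ permanently.

**Computation.** Now $b=1$ at step $g$. The neuron fires at that step exactly when no pulse arrives, and otherwise it fires at step $3g$. Pulses at step $g$ come only from input bits equal to 1 and from neurons $h$ that fired at step $h$. An early spike therefore signals the NOR of the gate's inputs, and the network runs the machine exactly.

After $T+O(1)$ more frames, the current and recent values of all gates are independent of the initial state. These values and the inputs determine every potential and every spike in transit. This proves Theorem 4. ∎
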